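\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\appr}{\mathrm{approx}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tf}{\tilde{f}}

\title{On Linear Stability of SGD and Generalization:\\ A Short Proof, One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ma and Ying bounded the generalization error of an interpolating neural network at which the $k$-th moment of linearized stochastic gradient descent (SGD) is stable. We give a short, self-contained proof of their theorem for every order $k$ and every batch size. The original argument characterizes stability on sets of symmetric tensors and then estimates moments of the gradients coordinate by coordinate. We need neither step. We start the dynamics along the gradient of one sample and consider the event that this sample is in the first batch. This bounds the whole gradient at once, and the estimate is optimal up to an absolute constant. As a result, the number of parameters disappears as an explicit factor from the bounds for generalization error and adversarial robustness.
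\end{abstract}

\section{Introduction}\label{sec:intro}

An over-parameterized network can fit its training data in many ways, and the flatter solutions often predict better~\cite{hochreiter,keskar}. Linear stability explains why stochastic gradient descent (SGD) favors them: for a given learning rate and batch size, the iterates are repelled from minima that are too sharp~\cite{wumae}. Ma and Ying~\cite{maying} turned this observation into a generalization theorem. They considered stability of the $k$-th moment of the linearized iterates, and showed that it makes the model vary slowly near the training inputs.

Most of their proof is spent on the gradients $\ba_i$ of the model with respect to its $w$ parameters at the $n$ training inputs. First, stability is characterized by a contraction property on a set of symmetric tensors that depends on the parity of $k$ \cite[Theorem~1]{maying}. This uses rank-one decompositions of symmetric tensors, the construction of distributions with prescribed moments, and an eigenvalue decomposition. Next, an auxiliary power inequality gives a bound on the $2k$-th empirical moment of each coordinate of the $\ba_i$ \cite[Theorem~2]{maying}. Finally, a maximum over samples is bounded by a sum, and the $w$ coordinates are added up \cite[Theorem~5]{maying}.

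Much more is now known when $k=2$. For batch size one, Wu and Su~\cite{wusu} bound the trace of the Hessian independently of $w$; see also~\cite{defossez}. Mulayoff and Michaeli~\cite{mulayoff} find the exact stability threshold, and derive simpler necessary conditions by testing in particular directions. For higher orders, Miyagawa~\cite{miyagawa} carries the approach of~\cite{maying} to quotients of the parameter space. There, one-step non-expansion of an even moment is assumed, and the higher-order estimates are again coordinatewise and carry a dimension factor. These works do not reprove the theorem of~\cite{maying} for general $k$, and the original proof is the only earlier one we know.

The question behind this paper is: {\it what does the generalization bound need from stability?} It needs only a bound on each individual $\ba_i$, and this can be obtained directly. Informally, we prove the following.

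\medskip
{\it\noindent{\bf (Main result)} Consider an interpolation solution that is $k$-th order linearly stable and locally smooth in the parameters. Suppose that the model and the target are bounded by $M$, that the target is Lipschitz, and that all but an $\varepsilon$ fraction of the data distribution lies within a small distance $\delta$ of the training set. Then
\[
\text{generalization error}\ \lesssim\ n^{\frac1k}\delta^2+\varepsilon M^2,
\]
with constants no larger than those of~\cite{maying}, and with no explicit dependence on $w$.}
\medskip

Theorem~\ref{thm:gen} is the precise statement. The idea is as follows. Let $\eta$ be the learning rate, $B$ the batch size, and $A$ the random matrix of one linearized step. Take $\bv=\ba_i/\|\ba_i\|_2$ and $Y=-\bv^TA\bv$. Stability and the Cauchy--Schwarz inequality give $\EE Y^k\le1$. We always have $Y\ge-1$. With probability $B/n$ the batch contains sample $i$, and then $Y\ge\frac{\eta}{B}\|\ba_i\|_2^2-1$. Whenever this last quantity is positive, it follows that
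\begin{equation}\label{eqn:idea}
\frac Bn\left(\frac{\eta}{B}\|\ba_i\|_2^2-1\right)^k\le\EE(1+Y^k)\le2 .
\end{equation}
Our contributions are these.
\begin{enumerate}
\item We replace the whole chain of stability estimates described above by~\eqref{eqn:idea}. The argument is the same for odd and even $k$. It uses no tensor decomposition, no spectral theory and no empirical moments of the gradients.
\item We obtain a stronger conclusion from the same hypotheses. The factor $(2nw/B)^{1/(2k)}$ in \cite[Theorems~5--7]{maying} becomes $(2n/B)^{1/(2k)}$, and the underlying bound on $\|\ba_i\|_2^2$ is optimal within a factor of $3$.
\end{enumerate}

Several ingredients are borrowed. The symmetric recursion for the $k$-th moment is from~\cite{maying}, where it is tested on coordinate vectors. Our use of Cauchy--Schwarz is the standard squaring argument for powers of a symmetric matrix. The passage from parameters to inputs and the final covering argument are condensed from~\cite{maying}. The exchange of an input perturbation for a weight perturbation also appears in Petzka et al.~\cite{petzka}. All of these steps are proved here, and no cited result is used in the proofs.

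\section{Preliminaries}\label{sec:pre}

\paragraph{Basic notations}
We write $\|\cdot\|_p$ for the $p$-norm of a vector and for the induced operator norm of a matrix. The Euclidean norm of the entries of a matrix or tensor is $\|\cdot\|_F$. The $k$-fold Kronecker power is denoted by ${}^{\otimes k}$, and we regard $\bv^{\otimes k}$ as a vector. Recall that $(A\bv)^{\otimes k}=A^{\otimes k}\bv^{\otimes k}$ and $(\bv^{\otimes k})^T\bz^{\otimes k}=(\bv^T\bz)^k$, and that $A^{\otimes k}$ is symmetric when $A$ is. Throughout, $k$ is a positive integer.

\paragraph{Problem settings}
The setting is that of~\cite{maying}. The scalar model is
\[
f(\bx,W)=\tf(W_1\bx,W_2),\qquad \bx\in\RR^d,\quad W_1\in\RR^{m\times d}.
\]
Both $W=(W_1,W_2)$ and $\nabla_Wf$ are viewed as vectors in $\RR^w$. The training inputs $\bx_1,\dots,\bx_n$ are independent samples from a distribution $\mu$, labeled by a target function $f^*$. We call $W^*=(W_1^*,W_2^*)$ an interpolation solution if $f(\bx_i,W^*)=f^*(\bx_i)$ for all $i$. As is implicit in~\cite{maying}, $\tf$ and $f^*$ are differentiable, and the $\bx_i$, whose norms appear in denominators, are nonzero.

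Put $\ba_i=\nabla_Wf(\bx_i,W^*)$. Linearizing SGD for the square loss at $W^*$, with learning rate $\eta>0$ and batch size $1\le B\le n$, gives
\begin{equation}\label{eqn:sgd}
\tW_{t+1}=A_t\tW_t,\qquad A_t=I-\frac\eta B\sum_{j\in S_t}\ba_j\ba_j^T .
\end{equation}
The batches $S_0,S_1,\dots$ are uniformly random $B$-element subsets of $\{1,\dots,n\}$, independent of each other and of $\tW_0$. The hypotheses of the main theorem are expressed through three definitions from~\cite{maying}.

\begin{definition}\label{def:stab}
The solution $W^*$ is {\bf $k$-th order linearly stable} if, for some constant $C_0$, the dynamics~\eqref{eqn:sgd} satisfies $\|\EE\tW_t^{\otimes k}\|_F\le C_0\|\EE\tW_0^{\otimes k}\|_F$ for all $t$ and all initial distributions.
\end{definition}

\begin{definition}\label{def:smooth}
The model is {\bf $(C,\delta_\appr,k)$-locally smooth} at $\bx$ and $W^*$ if
\[
\|\nabla_Wf(\bx,W)\|_{2k}\le C\big(\|\nabla_Wf(\bx,W^*)\|_{2k}+1\big)
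\quad\text{whenever }\|W-W^*\|_2\le\delta_\appr .
\]
\end{definition}

\begin{definition}\label{def:cover}
The distribution $\mu$ is {\bf $(n,\delta,\varepsilon_1,\varepsilon_2)$-covered} if the training inputs satisfy
\begin{equation}\label{eqn:cover}
\PP_{\bx\sim\mu}\Big(\min_i\|\bx-\bx_i\|_2>\delta\Big)<\varepsilon_2
\end{equation}
with probability at least $1-\varepsilon_1$.
\end{definition}

\section{Linear stability along a single sample}\label{sec:stab}

The following estimate is all that we take from stability. Its proof, like those of the next two theorems, is in the appendix.

\begin{theorem}\label{thm:sample}
If $W^*$ is $k$-th order linearly stable, then for every $i$,
\begin{equation}\label{eqn:sample}
\|\ba_i\|_2^2\le\frac B\eta\left(1+\Big(\frac{2n}{B}\Big)^{\frac1k}\right).
\end{equation}
In particular,
\begin{equation}\label{eqn:G}
\|\ba_i\|_{2k}\le\|\ba_i\|_2\le G:=\Big(\frac{2n}{B}\Big)^{\frac1{2k}}\sqrt{\frac{2B}{\eta}} .
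\end{equation}
\end{theorem}

The corresponding estimate in~\cite{maying} is $\|\ba_i\|_{2k}\le w^{1/(2k)}G$. The extra factor comes from testing $w$ coordinate directions. The direction of $\ba_i$ captures the full length of $\ba_i$ in a single test.

\begin{remark}
The bound~\eqref{eqn:G}, and hence every later theorem, also holds if batches are drawn with replacement. See the end of Appendix~\ref{app:stab}.
\end{remark}

\paragraph{Discussion on the tightness of the bound}
Take $d=w=1$, $f(x,W)=Wx$, $f^*=0$ and $W^*=0$, so that $a_j=x_j$. Choose inputs with $\eta x_1^2=1+B(n/B)^{1/k}$ and $\eta x_j^2=1$ for $j\ge2$. Then $A_t=-(n/B)^{1/k}$ if $1\in S_t$, and $A_t=0$ otherwise. Thus $\EE A_t^k=(-1)^k$, so $W^*$ is $k$-th order linearly stable, while
\[
a_1^2>\frac B\eta\Big(\frac nB\Big)^{\frac1k}.
\]
Hence~\eqref{eqn:sample} is optimal within a factor of $3$ for all $n$, $B$, $\eta$ and $k$.

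\section{The input-smoothness of the model}\label{sec:input}

The first layer sees only the product $W_1\bx$. Moving the input away from $\bx_i$ therefore has the same effect as keeping $\bx_i$ and making a rank-one change to $W_1$. Through local smoothness, Theorem~\ref{thm:sample} then controls the input gradient on a ball around each training input.

\begin{theorem}\label{thm:input}
Let $W^*$ be a $k$-th order linearly stable interpolation solution. Suppose the model is $(C,\delta_\appr,k)$-locally smooth at $W^*$ and every $\bx_i$, with $\delta_\appr\ge\delta\|W_1^*\|_2/\min_j\|\bx_j\|_2$. If $\|\bx-\bx_i\|_2\le\delta$ for some $i$, then
\begin{equation}\label{eqn:R}
\|\nabla_\bx f(\bx,W^*)\|_{2k}\le R:=\frac{C\|(W_1^*)^T\|_{2k}}{\min_j\|\bx_j\|_{2k}}\,(G+1).
\end{equation}
\end{theorem}

\section{Generalization error and adversarial robustness}\label{sec:gen}

The prediction error vanishes at the training inputs, and by Theorem~\ref{thm:input} it grows slowly around them. This gives the main theorem.

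\begin{theorem}\label{thm:gen}
Let $\mu$ be $(n,\delta,\varepsilon_1,\varepsilon_2)$-covered. Suppose that, with probability at least $1-\varepsilon_1$, SGD with learning rate $\eta$ and batch size $B$ finds an interpolation solution $W^*$ such that
\begin{enumerate}
\item[(i)] $W^*$ is $k$-th order linearly stable;
\item[(ii)] the model is $(C,\delta_\appr,k)$-locally smooth at $W^*$ and every $\bx_i$, with $\delta_\appr\ge\delta\|W_1^*\|_2/\min_j\|\bx_j\|_2$.
\end{enumerate}
Suppose also that $|f(\cdot,W^*)|\le M_1$, $|f^*|\le M_1$ and $\|\nabla_\bx f^*\|_2\le M_2$. Then, with probability at least $1-2\varepsilon_1$,
\begin{equation}\label{eqn:gen}
\begin{split}
\EE_{\bx\sim\mu}|f(\bx,W^*)-f^*(\bx)|^2
\le{}&\frac{2d^{1-\frac1k}C^2\|(W_1^*)^T\|_{2k}^2}{\min_j\|\bx_j\|_{2k}^2}
\left(\Big(\frac{2n}{B}\Big)^{\frac1{2k}}\sqrt{\frac{2B}{\eta}}+1\right)^2\delta^2\\
&+2M_2^2\delta^2+4M_1^2\varepsilon_2 .
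\end{split}
\end{equation}
\end{theorem}

The hypotheses are those of \cite[Theorem~6]{maying}. Increasing $d^{1-1/k}$ to $d$ and $2n/B$ to $2nw/B$ in~\eqref{eqn:gen} gives exactly the conclusion of that theorem.

\paragraph{Adversarial robustness}
By H\"older's inequality,
\begin{equation}\label{eqn:holder}
\|\bz\|_2\le d^{\frac12-\frac1{2k}}\|\bz\|_{2k}\qquad\text{for }\bz\in\RR^d.
\end{equation}
Under the assumptions of Theorem~\ref{thm:input}, the mean value theorem therefore gives
\[
|f(\bx,W^*)-f(\bx_i,W^*)|\le d^{\frac12-\frac1{2k}}R\,\delta
\qquad\text{whenever }\|\bx-\bx_i\|_2\le\delta .
\]
This is the robustness bound of \cite[Theorem~7]{maying}, with the same two improvements.

\section{Conclusion}

The generalization theorem of Ma and Ying requires neither a characterization of linear stability nor the empirical moments of the gradients. A sample enters the batch with probability $B/n$, so a stable $k$-th moment allows it to amplify its own direction only by a factor of order $(n/B)^{1/k}$. This accounts for the exponent in the theorem and removes the explicit dependence on the number of parameters. The bound still depends on the first-layer norm, the smoothness constant and the covering radius, as the original does.

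\appendix

\section{Proofs for Section~\ref{sec:stab}}\label{app:stab}

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $\lambda=\frac\eta B\|\ba_i\|_2^2$. We may assume $\lambda>1$, since otherwise~\eqref{eqn:sample} is immediate. Start~\eqref{eqn:sgd} at $\bv=\ba_i/\|\ba_i\|_2$. By independence of the batches, $\EE\tW_t^{\otimes k}=T^t\bu$, where $\bu=\bv^{\otimes k}$ is a unit vector and $T=\EE A_0^{\otimes k}$ is symmetric. The numbers $s_t=\bu^TT^t\bu$ are bounded by stability, and Cauchy--Schwarz gives
\[
s_t^2\le\|T^t\bu\|_2^2=s_{2t}.
\]
Hence $|s_1|\le1$, for otherwise $s_2,s_4,s_8,\dots$ would be unbounded.

Now put
\[
Y=-\bv^TA_0\bv=\frac\eta B\sum_{j\in S_0}(\ba_j^T\bv)^2-1,
\]
so that $\EE Y^k=(-1)^ks_1\le1$. Since $Y\ge-1$, the variable $1+Y^k$ is nonnegative. On the event $i\in S_0$, which has probability $q=B/n$, we have $Y\ge\lambda-1>0$. Therefore
\begin{equation}\label{eqn:event}
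q\big(1+(\lambda-1)^k\big)\le\EE(1+Y^k)\le2 .
\end{equation}
Thus $\lambda\le1+(2n/B)^{1/k}$, which is~\eqref{eqn:sample}. The bound~\eqref{eqn:G} follows because $2n/B\ge1$. \qed

\paragraph{Sampling with replacement}
This variant is not needed for the theorems as stated. The argument leading to~\eqref{eqn:event} is unchanged, except that $q=1-(1-\frac1n)^B\ge\frac Bn-\binom B2\frac1{n^2}\ge\frac B{2n}$. By convexity, $1+(\lambda-1)^k\ge2(\lambda/2)^k$. So $\lambda\le2(2n/B)^{1/k}$, which is~\eqref{eqn:G}.

\section{Proofs for Section~\ref{sec:input}}

\subsection{Proof of Theorem~\ref{thm:input}}

Let $W=(U,W_2^*)$, where
\[
U=W_1^*+\frac{W_1^*(\bx-\bx_i)\,\bx_i^T}{\|\bx_i\|_2^2}.
\]
Then $U\bx_i=W_1^*\bx$ and $\|W-W^*\|_2=\|W_1^*(\bx-\bx_i)\|_2/\|\bx_i\|_2\le\delta_\appr$. Let $\bg$ be the gradient of $\tf(\cdot,W_2^*)$ at the common point $U\bx_i=W_1^*\bx$. By the chain rule, $\nabla_\bx f(\bx,W^*)=(W_1^*)^T\bg$, and the first-layer block of $\nabla_Wf(\bx_i,W)$ is $\bg\bx_i^T$. The entries of this block have $2k$-norm $\|\bg\|_{2k}\|\bx_i\|_{2k}$. Local smoothness and~\eqref{eqn:G} thus give
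\[
\|\bg\|_{2k}\|\bx_i\|_{2k}\le\|\nabla_Wf(\bx_i,W)\|_{2k}\le C(G+1).
\]
Hence $\|\nabla_\bx f(\bx,W^*)\|_{2k}\le\|(W_1^*)^T\|_{2k}\|\bg\|_{2k}\le R$. \qed

\section{Proofs for Section~\ref{sec:gen}}

\subsection{Proof of Theorem~\ref{thm:gen}}

With probability at least $1-2\varepsilon_1$, the covering property~\eqref{eqn:cover} holds and $W^*$ is an interpolation solution satisfying (i) and (ii). On this event, let $r=f(\cdot,W^*)-f^*$. We have $r(\bx_i)=0$. By Theorem~\ref{thm:input} and~\eqref{eqn:holder}, $\|\nabla r\|_2\le d^{\frac12-\frac1{2k}}R+M_2$ on the closed ball of radius $\delta$ around each $\bx_i$. On these balls, the mean value theorem gives
\[
r^2\le\big(d^{\frac12-\frac1{2k}}R+M_2\big)^2\delta^2\le2d^{1-\frac1k}R^2\delta^2+2M_2^2\delta^2 .
\]
The complement of their union has $\mu$-measure less than $\varepsilon_2$, and there $r^2\le4M_1^2$. Integrating against $\mu$ and substituting the values of $R$ and $G$ yields~\eqref{eqn:gen}. \qed

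\end{document}
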